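# A short analysis of the simplex-like algorithm for linear Fisher markets

Claude

*Autonomous unpublished manuscript*

Adsul, Sobhan Babu, Garg, Mehta and Sohoni showed that an equilibrium of a linear Fisher market is an optimal vertex of a convex program over a polytope. They also gave a simplex-like algorithm, with strongly polynomial bounds when the number of buyers or of goods is fixed, and when the non-zero utilities are polynomially bounded integer powers of one number. We give a simpler proof of these results. Every pivot is described by one formula on a rooted tree, and one count of pivots covers both cases. The proof needs no Lagrange multipliers, no characterization of vertices and no genericity assumption. On generic inputs the algorithm is theirs. On other inputs we break ties by a breadth-first rule, and we show that for powers of one number ties cannot be broken arbitrarily.

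**Keywords:** Degeneracy, Fisher market model, market equilibrium, simplex-like algorithm.

## Introduction

In a linear Fisher market, buyers with fixed budgets and linear utilities compete for divisible goods. Prices are in equilibrium if the market can clear with every buyer spending her money only on the goods that are the best value for her. Eisenberg and Gale [1] characterized the equilibria by a convex program.

Finite pivoting methods for this problem were given by Eaves [2] and Shmyrev [3]. Devanur *et al.* [4] found a combinatorial polynomial time algorithm, and Orlin [5] a strongly polynomial one. Adsul *et al.* [6] sought an algorithm which, like the simplex method, walks monotonically along the edges of a polytope. Other algorithms of this kind were later studied by Garg *et al.* [7]. The main result of ref. 6 concerns a convex program over a polytope $O$, and has three parts.

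1. The optimum gives the equilibrium prices and is attained at a vertex of $O$.
2. From every *special* vertex, that is, every vertex satisfying the complementarity conditions, a monotone path of special vertices leads to an equilibrium.
3. The algorithm that admits the buyers one at a time follows such a path, of length at most $2^{m+n+1}$ for $m$ buyers and $n$ goods. It is strongly polynomial if $m$ or $n$ is fixed, or if the non-zero utilities are polynomially bounded integer powers of one number.

The proof in ref. 6 is the only one we know. It projects $O$ to an auxiliary polytope, solves the Karush–Kuhn–Tucker conditions there, and obtains a vertex by a rank computation. It then characterizes special vertices through a graph of components, distinguishes two kinds of pivot, and treats the two polynomial cases by separate arguments.

In this article we start from the pivot. We raise the prices of all goods that the current buyer can reach, and route the additional money along a tree. This move always has positive length and traverses an edge of $O$. The walk must stop, so an optimal vertex exists, and a single inequality certifies its optimality. We then bound the number of pivots by the number of values taken by products of utility ratios along paths. Both polynomial cases follow by counting these values. Only elementary facts about polytopes are assumed.

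The argument also covers ties. The time analysis in ref. 6 relies on a structure derived there for algebraically independent inputs, although powers of one number are not independent. Its procedure for general inputs leaves a choice open and is not analysed. We fix the choice by a breadth-first rule.

Several ideas are borrowed. The polytope, the algorithm, the use of a monotone ratio to measure progress, and the subset count behind the exponential bound come from ref. 6. Raising prices on a reachable set is in the spirit of ref. 4. Our trees are analogues of Cunningham's strongly feasible trees [8]. The tie-breaking rule and its analysis adapt the maximum-flow simplex method of Goldfarb and Hao [9], which uses the monotone distances of Edmonds and Karp [10].

*Organization.* We first state the convex program and prove the optimality criterion. The next section describes the pivot and the algorithm, and the one after it counts the pivots. Two appendices, which the proof does not use, examine other ways of breaking ties.

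## The convex optimization formulation

### Problem formulation

Let $\mathcal B=\{1,\dots,m\}$ be the set of buyers and $\mathcal G$ a set of $n$ goods, each in unit supply. Buyer $i$ has money $m_i>0$ and utility $u_{ij}\ge0$ per unit of good $j$. The *pairs* $ij$ with $u_{ij}>0$ form a bipartite graph $E$, which as usual is assumed to have no isolated node. We reserve the words vertex and edge for polytopes.

An *equilibrium* consists of prices $p_j>0$ and an allocation $x_{ij}\ge0$ such that $\sum_i x_{ij}=1$ for each good, $\sum_j p_jx_{ij}=m_i$ for each buyer, and $x_{ij}>0$ only if $j$ maximizes $u_{ij}/p_j$ for buyer $i$.

### Convex program

The program of ref. 6, without its redundant constraints, is to maximize the cost $\sum_i m_i\log y_i$ subject to

$$u_{ij}y_i\le p_j\qquad(ij\in E),\tag{1}$$

$$\textstyle\sum_j z_{ij}\le m_i\qquad(i\in\mathcal B),\tag{2}$$

$$\textstyle\sum_i z_{ij}=p_j\qquad(j\in\mathcal G),\tag{3}$$

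$$y_i\ge0,\quad z_{ij}\ge0\qquad(i\in\mathcal B,\ j\in\mathcal G).\tag{4}$$

Here $z_{ij}$ is the money that $i$ spends on $j$. The feasible set $O$ is bounded, since every buyer values some good.

At a point $(y,p,z)\in O$, a pair of $E$ is *tight* if equality holds in (1), and a buyer is *saturated* if equality holds in (2). The *support* is $F=\{ij:z_{ij}>0\}$. The point is *special* if all pairs of $F$ are tight. At a special point, every buyer who spends money has $y_i>0$. A *solution* is a special point at which all buyers are saturated.

**Lemma 1.** *The equilibrium prices are exactly the price vectors of solutions. If $(y,p,z)$ is a solution, then it maximizes the cost, and every maximizer has the same $y$ and $p$.*

*Proof.* At a solution $y>0$, and hence $p>0$. We have $u_{ij}/p_j\le1/y_i$, with equality on $F$, so $x_{ij}=z_{ij}/p_j$ is an equilibrium allocation. Conversely, an equilibrium gives a solution through $z_{ij}=p_jx_{ij}$ and $1/y_i=\max_j u_{ij}/p_j$.

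For any $(y',p',z')\in O$,

$$\sum_i m_i\frac{y'_i}{y_i}=\sum_{ij\in F}z_{ij}\frac{u_{ij}y'_i}{p_j}\le\sum_j p'_j\le\sum_i m_i .$$

Since $\log s\le s-1$, it follows that $\sum_i m_i\log(y'_i/y_i)\le0$, with equality only if $y'=y$. In that case $p'\ge p$, because every good belongs to a pair of $F$. As $\sum_jp'_j\le\sum_im_i=\sum_jp_j$, we get $p'=p$. □

## A simplex-like algorithm

### The tree of a buyer

Let $v=(y,p,z)$ be a special vertex and $a$ an unsaturated buyer. The support $F$ is a forest, since on a cycle we could alternately add and subtract a small amount of money, in either direction. We call the components of $F$, including isolated nodes, *pieces*.

Form a digraph with an arc $i\to j$ for every tight pair and an arc $j\to i$ for every pair of $F$. Let $d(x)$ be the distance from $a$ to the node $x$. Pairs of $F$ can be traversed both ways, so the nodes reachable from $a$ form a union of pieces.

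In each reachable piece choose a node of least distance, its *entry*. If the entry is not $a$, choose a shortest path to it. The last arc of this path comes from another piece, so it is an arc $i\to j$ with $z_{ij}=0$. We call $ij$ a *link*. Each link comes from a piece whose entry is closer to $a$. Hence the reachable pieces and the links form a tree $T$, which we root at $a$. It has the following properties.

- **(T1)** If a tight pair has its buyer in $T$, then its good is in $T$.
- **(T2)** In every link, the buyer is the parent of the good.
- **(T3)** The top node of each piece of $T$ is its entry. If the piece hangs from buyer $i$, then all its nodes have distance greater than $d(i)$.

We write $T_x$ for the subtree rooted at $x$.

### Adjacent vertex procedure

Define positive numbers $g_x$ on the nodes of $T$ by $g_a=1$ and $g_j=u_{ij}g_i$ for every pair $ij$ of $T$. These pairs are tight, so $y_i=g_iy_a$ and $p_j=g_jy_a$ on $T$. Let $W_x$ be the sum of $g_j$ over the goods of $T_x$. For $t\ge0$, define $v(t)$ by changing only the coordinates that belong to nodes and pairs of $T$:

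$$
\begin{gathered}
y_i(t)=g_i(y_a+t),\qquad p_j(t)=g_j(y_a+t),\\[2pt]
z_{ij}(t)=\begin{cases}z_{ij}+tW_j&\text{if $j$ is a child of $i$,}\\ z_{ij}-tW_i&\text{if $i$ is a child of $j$.}\end{cases}
\end{gathered}\tag{5}
$$

Let $\tau$ be the largest $t$ with $v(t)\in O$. The move from $v$ to $v(\tau)$ is a *pivot*. Let $\Phi$ be the face of $O$ on which the pairs of the forest $F\cup T$ are tight and $z$ vanishes on all other pairs. Every point of $\Phi$ is special.

**Lemma 2.**
(i) *We have $\tau>0$. The pivot stays in $\Phi$ and changes the total spending of no buyer other than $a$.*
(ii) *If every buyer $i\ne a$ is saturated or has $y_i=0$, then $[v,v(\tau)]$ is an edge of $O$.*

*Proof.* (i) The difference between $W_x$ and the sum of $W$ over the children of $x$ is $g_x$ for a good and $0$ for a buyer. So (3) is preserved, and only the unsaturated buyer $a$ can change her spending. By (T2), a decreasing $z_{ij}$ does not belong to a link, so it is initially positive. Thus (2)–(4) hold for small $t$.

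For small $t$, constraint (1) can fail only at a tight pair $ij$ with $i\in T$. By (T1), $j\in T$, so it suffices to show that $u_{ij}g_i=g_j$. If $y_a>0$, this follows from tightness. If $y_a=0$, the goods of $T$ have price zero and no arc leaves them. Then $T$ is a star and $ij$ is one of its pairs. Hence $\tau>0$. The equations defining $\Phi$ hold by (5).

(ii) Let $\Phi'$ be the face of $\Phi$ on which the saturated buyers stay saturated and the remaining buyers $i\neq a$ keep $y_i=0$. The latter spend nothing and so are unreachable. Hence the pivot lies in $\Phi'$.

We claim that $y_a$ determines a point of $\Phi'$. On each component of $F\cup T$, tightness fixes $y$ and $p$ up to a common factor. On $T$ the factor is given by $y_a$. On any other component containing a good, it is fixed because the total price equals the total money of the buyers. An isolated buyer $i\ne a$ has $y_i=0$. Finally, $z$ is determined by repeatedly removing a leaf other than $a$. So $\Phi'$ is an edge. Its ends are $v$ and $v(\tau)$, since $v$ is a vertex and $\tau$ is maximal. □

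The algorithm needs only Lemma 2. The next lemma deals with an arbitrary starting vertex.

**Lemma 3.** *A special vertex $(y,p,z)$ that is not a solution is adjacent to a special vertex $(y',p',z')$ with $y'\ge y$, $p'\ge p$ and $y'\ne y$.*

*Proof.* Take any unsaturated buyer $a$. By Lemma 2(i), the vertex does not maximize the linear function $y_a$ on $\Phi$. So $y_a$ increases along some edge of $\Phi$ leaving it. Consider the graph of pairs that are tight throughout this edge. On the edge, $z$ vanishes outside this graph, so the equations defining the edge split into independent systems, one for each component. As an edge has dimension one, only the variables in the component of $a$ vary. In that component, every $y_i$ and $p_j$ is a fixed positive multiple of $y_a$. □

### The algorithm

**Algorithm 1.**

```
v ← 0
for a = 1, ..., m do                          /* phase a */
    while buyer a is unsaturated at v do
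        build the tree T rooted at a
        v ← v(τ)
```

**Theorem 4.** *Algorithm 1 follows edges of $O$ through special vertices and stops at a solution. Such a path to a solution also exists from every special vertex. Along these paths $y$ and $p$ never decrease, and the cost increases strictly once it is finite. In particular, the optimum is attained at a vertex of $O$ and gives the unique equilibrium prices.*

*Proof.* The origin is a special vertex. Throughout phase $a$, the earlier buyers are saturated, while the later ones are unreachable and have $y_i=0$. So Lemma 2(ii) applies to every pivot. From an arbitrary special vertex, use Lemma 3 instead. In both cases $y$ and $p$ never decrease and $y$ changes at each step, so no vertex is repeated. The path therefore ends, and it can end only at a solution. Now apply Lemma 1. □

**Remark 5.** On algebraically independent inputs this is Algorithm 1 of ref. 6. Its starting vertex is the result of our first pivot, and its step relaxing $y_a\ge0$ is our pivot with $T=\{a\}$. At each of its other steps, one tight pair joins the piece of $a$ to a second piece. It raises the prices in both pieces if the buyer of that pair lies in the piece of $a$, and otherwise only in the piece of $a$. In either case these are the prices of the goods reachable from $a$.

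## Running time analysis

Put $k=\min(m,n)$. A simple path $i_0,j_1,i_1,\dots,j_r,i_r$ between buyers in $E$ has $r\le k$. Its *gain* is

$$\prod_{l=1}^{r}\frac{u_{i_{l-1}j_l}}{u_{i_lj_l}}.$$

Let $\Gamma\ge1$ be the largest number of distinct gains among the simple paths joining two given buyers. In phase $a$, the number $g_i$ is the gain of the tree path from $a$ to $i$, and $d(i)\in\{2,4,\dots,2k\}$ for a buyer $i\ne a$ in $T$. So the *label* $(g_i,d(i))$ of a buyer takes at most $k\Gamma$ values in a phase.

**Lemma 6.** *A pivot does not decrease the distance from $a$ to any node of its tree.*

*Proof.* After the pivot no arc enters $T$ from outside. Indeed, no money crosses the boundary of $T$, and the prices in $T$ have risen strictly while the $y_i$ outside have not moved. So a path from $a$ to a node of $T$ uses only nodes of $T$. By (5), a pair of such nodes that is tight after the pivot was tight before. The only new arcs among these nodes are therefore reversed links. Each of them leads to a node whose old distance is smaller, so they shorten no distance. □

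**Lemma 7.** *In one phase, a pair $ij$ is a link at most once for each label of $i$.*

*Proof.* Suppose that $ij$ is a link in two pivots at which $i$ has the same label $(g,h)$. Consider these pivots and all pivots between them.

Buyer $i$ lies in all their trees. This is clear if $i=a$. Otherwise $y_i>0$, and the ratio $y_a/y_i$ is constant during a pivot whose tree contains $i$ and strictly increases during any other pivot. Since it equals $1/g$ at both ends, it never increases. By Lemma 6, $d(i)=h$ throughout.

We show by induction that, at each of these pivots,

> $j$ is a child of $i$, and all nodes of $T_j$ have distance greater than $h$.

At the first pivot this follows from (T2) and (T3). Suppose that it holds at one pivot. Then $z_{ij}>0$ at the start of the next, so $ij$ lies in a piece. Delete $ij$ from this piece and let $Q$ be the part containing $j$. It is contained in the previous $T_j$, so by Lemma 6 its nodes still have distance greater than $h$. The entry of the piece has distance at most $d(i)=h$, and so is not in $Q$. Hence $j$ is again a child of $i$. The new $T_j$ consists of $Q$ and the pieces hanging below it, and (T3) completes the induction.

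In particular $z_{ij}>0$ at the start of the last pivot, so $ij$ is not a link there. This is a contradiction. □

**Theorem 8.** *Algorithm 1 makes at most $\min\{m+2km^2n\Gamma,\ 2^{m+n+1}\}$ pivots.*

*Proof.* Over the whole run, let $\lambda$ be the number of times a pair enters the support, and $\delta$ the number of times a pair leaves it. The pairs that enter in a pivot are exactly its links. The support starts empty and ends as a forest, so $0\le\lambda-\delta<m+n$.

Take two consecutive pivots of a phase. If no pair left in the first and none entered in the second, they would have the same tree and the same direction, contradicting the maximality of $\tau$. So the number of pivots is at most

$$m+\lambda+\delta\le m+2\lambda.\tag{6}$$

There are $m$ phases and at most $mn$ pairs, so Lemma 7 gives $\lambda\le m\cdot mn\cdot k\Gamma$. This proves the first bound.

If $ij$ leaves the support, then $i$ is a child of $j$. Let $S$ be the node set of $T_i$, with total money $m(S)$ and total price $p(S)$. Its buyers are saturated, so $z_{ij}=m(S)-p(S)$ during the pivot. Thus this is the pivot in which the non-decreasing quantity $p(S)$ first reaches $m(S)$, and each set $S$ arises at most once. No such set contains the last buyer, so $\delta\le2^{m+n-1}$. Hence $m+\lambda+\delta\le2^{m+n}+2m+n\le2^{m+n+1}$. □

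**Theorem 9.** *Algorithm 1 is strongly polynomial in each of the following cases, with zero utilities and ties allowed:*
(i) *the number of buyers or the number of goods is fixed;*
(ii) *for some $\alpha>0$, every non-zero utility is $\alpha^e$ with an integer $0\le e\le M$, where $M$ is polynomially bounded in $m$ and $n$.*

*Proof.* Two buyers are joined by at most $\sum_{r=1}^k n^rm^{r-1}\le(mn)^k$ simple paths, so $\Gamma$ is polynomial in case (i). In case (ii) every gain is $\alpha^e$ with an integer $|e|\le kM$, so $\Gamma\le2kM+1$. By Theorem 8, the number of pivots is polynomial in both cases.

A pivot consists of a breadth-first search, the computation of $g$ and $W$, and a ratio test for $\tau$. This takes $O(mn)$ arithmetic operations and comparisons. For rational input, the coordinates of a vertex of $O$ have polynomial encoding length. So do the path products $g_x$, their sums $W_x$, and hence the ratios tested. □

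**Remark 10.** If the non-zero utilities take only $c$ distinct values, then $\Gamma\le(2k+1)^c$. If $E$ is a forest, then $\Gamma=1$. So the algorithm is also strongly polynomial for fixed $c$, and for forests.

## Conclusion

The optimal vertex, the monotone paths and the pivot bounds all follow from the single motion (5). With the breadth-first rule, the algorithm is strongly polynomial on every class of markets in which $\Gamma$ is polynomially bounded. In general $\Gamma$ may be exponential, so this does not answer the question, raised in ref. 6, of finding a polynomial simplex-like algorithm for all linear Fisher markets.

## Appendix A. Arbitrary tie-breaking with few buyers or goods

Call a tree rooted at $a$ *admissible* if it consists of the reachable pieces, joined by tight pairs in which the buyer is the parent. We again call these pairs links. Lemma 2, inequality (6) and the bound $2^{m+n+1}$ use only admissibility. The path argument of ref. 6 then gives Theorem 9(i) for every choice of trees.

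**Proposition 11.** *With any choice of admissible trees, there are at most $m+2m(mn)^k$ pivots.*

*Proof.* Fix a phase $a$. We claim that the pivots whose trees contain a given simple path from $a$ are consecutive. This is clear for the trivial path. Suppose that it holds for a path ending at $x$, and extend that path by a pair $e$. While the shorter path is in the tree, $e$ can occur only with $x$ as the parent. If $x$ is a buyer, then $z_e$ grows whenever $e$ is present, so $e$ stays once it has appeared. If $x$ is a good, then $e$ cannot be a link, so it stays out once it is absent. This proves the claim.

The tree path from $a$ that ends with a link was not in the preceding tree of the phase, since otherwise the link would carry money. So each path accounts for at most one link in the phase. There are at most $(mn)^k$ simple paths from $a$ to goods, and (6) gives the bound. □

## Appendix B. Arbitrary tie-breaking with powers of one number

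Theorem 9(ii) does not extend to arbitrary admissible trees.

**Proposition 12.** *For every $r\ge1$, there is a market with $2r+2$ buyers, $4r+2$ goods and all utilities in $\{2^0,2^1,\dots,2^{4r+6}\}$ on which some choice of admissible trees gives at least $2^{r-1}$ pivots.*

*Proof.* We use the network of Disser and Skutella [11], which simplifies one of Zadeh [12]. It has nodes $s_0,\dots,s_r,t_0,\dots,t_r$ and an arc $s_0t_0$ of capacity $1$ and cost $0$. For $1\le l\le r$ it has four arcs of capacity $2^{l-1}$: the arcs $s_ls_{l-1}$ and $t_{l-1}t_l$ cost $0$, and the arcs $s_lt_{l-1}$ and $s_{l-1}t_l$ cost $2^{l-1}-\frac12$. The network is acyclic. The least cost $\varphi(\theta)$ of a flow of value $\theta$ from $s_r$ to $t_r$ has slope $q$ on $[q,q+1]$, for $q=0,\dots,2^r-1$ (ref. 11, Section 3.1, with zero perturbation).

*The market.* Put $H=2^{4r+5}$. The buyers are the nodes, with $a=s_r$ last. Each arc $e$ is a good, valued at its capacity $c_e$ by both of its ends. One more good is valued at $H$ by $t_r$. Call these pairs *principal*, and give all other pairs utility $\frac12$. Doubling all utilities only rescales $y$ and puts them in the stated range. The money of a buyer $i\ne a$ is the total capacity entering $i$, plus $H$ if $i=t_r$. Let $m_a=2^{r+2}$.

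Let $\Phi_0$ be the face on which the principal pairs are tight, $z$ vanishes elsewhere, and all buyers except $a$ are saturated. On it all $y_i$ have a common value $\eta>0$. Let $\eta f_e$ be the money spent on $e$ by its tail, and put $\theta=H(1-1/\eta)$. The constraints become

$$0\le f_e\le c_e,\qquad\text{net inflow of $f$ at $i$}=\theta m_i/H\quad(i\ne a).\tag{7}$$

They force $0\le\theta\le2^r$. Hence $\eta\le2$, and $a$ is unsaturated. The change of variables is projective, so it maps the edges of $\Phi_0$ to those of the polytope (7).

By acyclicity, the only point with $\theta=0$ is $f=0$. By Lemma 1 for the market without $a$, the earlier phases end with $y_i=1$ for all $i\neq a$, and with the prices of this point. The next pivot raises $y_a$ to $1$ and therefore arrives at this point.

*A long path.* Let $\psi(\theta)$ be the least cost of a flow satisfying (7). Its demands are those of an $s_r$–$t_r$ flow of value $\theta$, together with extra demands totalling at most $\varepsilon=2^{-2r-3}$. Path decomposition gives $\psi\ge\varphi$.

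For $\theta\le2^r-1$, scale a cheapest $s_r$–$t_r$ flow of value $\theta/(1-\varepsilon)$ by $1-\varepsilon$, and send the extra demands along arbitrary paths from $s_r$. This is feasible because all capacities are at least $1$. Every path costs less than $2^r$ and every slope of $\varphi$ is less than $2^r$, so

$$\psi(\theta)\le\varphi(\theta)+\varepsilon(2^{2r}+2^r)\le\varphi(\theta)+\tfrac14 .$$

Hence $\psi(q-1)-2\psi(q)+\psi(q+1)\ge\frac12$ for $q=1,\dots,2^r-2$, and $\psi$ has at least $2^{r-1}$ linear parts. As usual in parametric linear programming, the lexicographically least cheapest flows trace a path along edges of (7) as $\theta$ increases from $0$. The cost is linear on each edge, so this path has at least $2^{r-1}$ edges.

*Its edges are pivots.* Take a corresponding edge of $\Phi_0$, and let $T$ be the support at its midpoint. A cycle in $T$ would give a direction within the edge with $\eta$ constant, and a component avoiding $a$ would fix $\eta$. Both are impossible, so $T$ is a spanning tree. By removal of leaves, $\eta$ determines $z$, so the motion along the edge is (5). A pair of $T$ that starts at zero increases, so its buyer is the parent. Thus $T$ is admissible. □
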